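# Limits on computing the least upper bound for the settling time of a class of fixed-time stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the exact formula for the least upper bound of the settling time of the classical scalar fixed-time stable system has a multivariable counterpart. We consider polynomial plants under the standard vector fixed-time controller, with rational coefficients and exponents, and obtain four results. First, the finite least upper bounds are exactly the positive limits of computable increasing sequences of rationals. All of them, including noncomputable ones, occur in dimension 26. Second, in that dimension no algorithm returns a settling time bound for every fixed-time stable system of the class. Third, for dissipative plants, which satisfy the usual Lyapunov inequality, the least upper bound is computable. However, in dimension 37 and a fixed degree, distinguishing a nearly exact Lyapunov estimate from a very conservative one is NEXP-complete. Hence, with no complexity assumption, every polynomial-time upper estimate is arbitrarily conservative on that class. Fourth, corresponding limits hold for tuning the controller gain. The results are worst-case statements, and the plants constructed have high degree.

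## 1. Introduction

A controller or observer that has to meet a deadline is tuned from a bound on its convergence time, and any slack in that bound is paid for with gain. Finite-time stability [4] provides a bound that depends on the initial state. Fixed-time stability [2, 3] provides one that does not. Its basic example is

$$\dot x=-\phi(|x|)\operatorname{sign}x,\qquad \phi(r)=(\alpha r^p+\beta r^q)^k, \tag{1}$$

with $\alpha,\beta,p,q,k>0$ and $kp<1<kq$. Aldana-López, Gómez-Gutiérrez, Jiménez-Rodríguez, Sánchez-Torres and Defoort [1] showed that the settling time estimate of [2] for (1) can be too large by an unbounded factor. They replaced it with the least upper bound

$$\gamma=\int_0^\infty\frac{dr}{\phi(r)}=\frac{\Gamma(m_p)\Gamma(m_q)}{\alpha^k\Gamma(k)(q-p)}\Big(\frac\alpha\beta\Big)^{m_p},\qquad m_p=\frac{1-kp}{q-p},\quad m_q=\frac{kq-1}{q-p}. \tag{2}$$

They deduced that a system of any dimension settles by time $T_c$ if a continuous, positive definite, radially unbounded function $V$ satisfies

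$$\dot V\le-\frac{\gamma}{T_c}\,\phi(V). \tag{3}$$

The bound $T_c$ is the least one when (3) is an equality. Otherwise, (3) does not say how much is lost.

Later work obtained exact or arbitrarily tight bounds for systems designed for that purpose [5–8]. It leaves open the analysis question behind [1]. Given a multivariable fixed-time stable system, can its least upper bound be obtained from its parameters, or at least estimated with bounded conservatism?

We answer this question for a direct extension of (1), a polynomial plant under the vector controller of [5]:

$$\dot x=P(x)-\kappa\,\phi(\|x\|)\frac{x}{\|x\|},\qquad x\in\mathbb R^n,\quad\kappa>0. \tag{4}$$

The coefficients of $P$ and the parameters of $\phi$ are rational, and $\kappa=1$ unless stated otherwise. The contribution consists of four results.

1. The finite least upper bounds of (4) are characterized: they are the positive left-computable real numbers. Each occurs with $n=26$ and bounded degree (Theorems 1 and 2).
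2. For $n=26$, no algorithm finds an upper bound for every fixed-time stable system (4). Even when an upper bound is supplied, no algorithm approximates the least one within a constant factor. We also determine the exact levels of undecidability of fixed-time, predefined-time and strong predefined-time stability among finite-time stable systems (Theorem 3).
3. If $x^{\mathsf T}P(x)\le0$, then $V=\|x\|$ satisfies (3) with $T_c=\gamma$, and the least upper bound is computable. For $n=37$ and a fixed degree, distinguishing a bound close to $\gamma$ from one close to zero is NEXP-complete (Theorem 4). Thus, on this class, every polynomial-time upper estimate has the unbounded conservatism that [1] found in one particular estimate (Theorem 5).
4. The least gain that meets a deadline can be noncomputable for $n=26$. For dissipative plants with $n=37$, it is NEXP-hard to approximate (Theorem 6).

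The closest earlier results are of two kinds. The first kind concerns a single trajectory. Its maximal interval can be noncomputable for a computable analytic field [12], and boundedness of that interval is undecidable for polynomial fields [13]. Lipschitz initial value problems can be PSPACE-complete [14]. A least upper bound involves every initial state, so a construction for our problem cannot rely on correct initialization.

The second kind concerns stability. Asymptotic stability of cubic fields is NP-hard in growing dimension [9], as is the estimation of a transient measure for stable quadratic systems [10]. A recent proof that asymptotic stability of homogeneous polynomial fields is undecidable is reported in [11, Section 5]. Here the dimension is fixed and every system constructed is known to be stable.

Several ingredients are borrowed. Detecting integers with sines goes back to Richardson [16], and storing symbols in a chaotic flow to Moore [18]. Checking two copies of a long word against each other is an idea from multi-prover proofs [19].

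Section 2 collects definitions and cited results. Section 3 contains the results on the least upper bound, and Section 4 applies them to controller tuning. Section 5 concludes. The Appendix constructs an auxiliary flow.

## 2. Preliminaries and Definitions

Rational parameters $\alpha,\beta,p,q,k$ as in (1) are fixed throughout. The norm is Euclidean, and $\mathbb N$ contains $0$. We identify $\mathbb C$ with $\mathbb R^2$, so a polynomial on $\mathbb C^m$ is a polynomial in real and imaginary parts.

**Definition 1.** A *plant* is a polynomial map $P:\mathbb R^n\to\mathbb R^n$ with rational coefficients and $P(0)=0$. It is *dissipative* if $x^{\mathsf T}P(x)\le0$ for all $x$. Its *size* is the length of its list of coefficients, written in binary.

The field in (4), extended by zero at the origin, is continuous, and it is analytic away from the origin. Near the origin, $\frac{d}{dt}\|x\|\le-\frac\kappa2\phi(\|x\|)$, because $kp<1$. Hence the origin is Lyapunov stable and solutions are unique in forward time.

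**Definition 2** ([1, 2, 4]). Let $T(x_0)$ be the time at which the solution of (4) from $x_0$ reaches the origin, with $T(x_0)=\infty$ if it never does. Put

$$T_f(P,\kappa)=\sup_{x_0\in\mathbb R^n}T(x_0),\qquad T_f(P)=T_f(P,1).$$

The system is *finite-time stable* if $T$ is finite everywhere, and *fixed-time stable* if $T_f<\infty$. A number $T_c$ is a *predefined time* if $T_f\le T_c$, and the *strong predefined time* if $T_f=T_c$.

**Definition 3.** A set is *enumerable* if a program lists its elements. A real number is *left-computable* if the rationals below it are enumerable or, equivalently, if it is the limit of a computable increasing sequence of rationals. It is *computable* if a program approximates it to any requested accuracy.

The classes $\Pi_1$, $\Sigma_2$ and $\Pi_2$ consist of the properties obtained from a decidable relation by the integer quantifiers $\forall$, $\exists\forall$ and $\forall\exists$, respectively. Emptiness, finiteness and infiniteness of an enumerable subset of $\mathbb N$ are complete for these three classes, in that order [22].

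EXP and NEXP consist of the problems solvable in time $2^{\mathrm{poly}(\text{size})}$, deterministically and nondeterministically. The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$ [23].

**Lemma 1** (Matiyasevich's nine unknowns theorem [15]). *From a program enumerating $S\subset\mathbb N^2$ one can compute $D\in\mathbb Z[m_1,\dots,m_{11}]$, of degree bounded by an absolute constant, such that $(m_1,m_2)\in S$ if and only if $D(m)=0$ for some $m_3,\dots,m_{11}\in\mathbb N$.*

The uniformity and the degree bound come from applying the theorem once, to a universal enumerable set.

**Lemma 2** (Gottesman and Irani [17]). *There are a finite set $\mathcal T$ of tiles, relations $\mathcal H,\mathcal V\subset\mathcal T^2$ and a tile $t_*$ for which the following problem is NEXP-complete. Given $N\ge2$ in binary, decide whether the $N\times N$ grid can be tiled with horizontally adjacent pairs in $\mathcal H$, vertically adjacent pairs in $\mathcal V$, and $t_*$ in the four corners.*

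We call $N$ *tileable* if such a tiling exists.

**Lemma 3.** *If (4) with $\kappa=1$ is finite-time stable, the rationals below $T_f(P)$ can be enumerated from $P$.*

*Proof.* For $x_0\ne0$, the number $T(x_0)$ is the right endpoint of the maximal interval of the solution in $\mathbb R^n\setminus\{0\}$. It is lower semicontinuous in $x_0$, so its supremum can be taken over rational points. For a computable, effectively locally Lipschitz field, this endpoint can be approximated from below, uniformly in the field and the initial state [12]. Run these approximations in parallel for all rational $x_0$. ∎

## 3. On the least upper bound for the settling time of multivariable systems

### 3.1. Values of the least upper bound of system (4)

The first theorem constructs a plant that adds a prescribed amount to the scalar bound (2).

**Theorem 1.** *Let $\omega_0>0$ be rational, let a program enumerate $E\subset\mathbb Q$, and put $\omega=\sup(E\cup\{\omega_0\})\in(0,\infty]$. From these data one can compute a plant $P$ on $\mathbb R^{26}$, of degree bounded in terms of $kq$ only, with the following property. For all $\kappa>0$ and $\mu\in\mathbb N$, system (4) with plant $P-\mu\,\mathrm{id}$ is finite-time stable, and*

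$$T_f(P-\mu\,\mathrm{id},\kappa)=\omega+\int_0^\infty\frac{dr}{\kappa\phi(r)+\mu r}. \tag{5}$$

The plant consists of oscillators with constant frequency ratios. It holds the state away from the origin only while those ratios pass a repeated test for solving a Diophantine equation. One failure releases the state permanently.

*Proof.* Write $r=\|x\|$, $\psi(r)=\kappa\phi(r)+\mu r$ and $\gamma_\psi=\int_0^\infty dr/\psi(r)$.

*Step 1: the plant.* The set

$$S=\Big\{(m_1,m_2)\in\mathbb N^2:\ m_1\ge3,\ \ m_2\ge m_1+2,\ \ \ln\frac{m_2+2}{m_1-2}+\frac1{m_2}<\omega\Big\}$$

is enumerable. Let $D$ be given by Lemma 1. Choose an integer $c_0\ge1$ so that $U(\nu)=c_0(1+\|\nu\|^2)^{\deg D}$ bounds $\sum_j|\partial_jD(\nu')|$ whenever $\|\nu'-\nu\|_\infty\le1$.

Write $x=(a,b,z_0,\dots,z_{11})\in\mathbb R^2\times\mathbb C^{12}$. For $a\neq0$, define

$$\tau=\frac ba,\qquad y_j=\frac{z_j}a,\qquad \nu=(|y_1|^2,\dots,|y_{11}|^2),\qquad R=\frac{r^2}{a^2}=1+\tau^2+\sum_{j=0}^{11}|y_j|^2.$$

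Fix an integer $\Omega_0\ge\max\{8,8/\omega_0\}$, and put

$$\Omega=\Omega_0(1+\nu_2),\qquad W=(4U(\nu))^3\big(2+(\nu_2-\nu_1)^2\big),$$

$$h=(\tau-\nu_1)(\nu_2-\tau)+W\Big[\sum_{j=1}^{11}\big(\nu_j^3(\operatorname{Im}y_0)^2-(\operatorname{Im}y_j)^2\big)-D(\nu)^2\Big].$$

The ratios will evolve according to

$$\dot\tau=-\tau,\qquad \dot y_0=\mathrm i\dot\theta\,y_0,\qquad \dot y_j=\mathrm i\nu_j\dot\theta\,y_j\ \ (j\ge1),\qquad \dot\theta=4a^4\Omega. \tag{6}$$

Call $\{1/2\le a^2\le3/2\}$ the *band*. In the band, $\Omega\le\dot\theta\le9\Omega$, so the derivative $\dot h$ along (6) is bounded there by a polynomial in $\tau,y$. We can therefore compute integers $c\ge1$ and $M\ge kq$, with $M$ bounded in terms of $kq$, such that $L=cR^M$ satisfies

$$L\ge\max\{4|h|+4,\ \Omega\}\ \text{ everywhere},\qquad L\ge|\dot h|\ \text{ in the band}.$$

For a sufficiently large integer $J$, again bounded in terms of $kq$,

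$$\ell(x)=8^M(2a^2)^JL\,\big[h-L(a^2-1)^2\big]$$

is a polynomial in $x$ divisible by $a$. With $\varrho=4\Omega_0(a^2+|z_2|^2)$, define

$$P(x)=\ell(x)\,x+\big(0,\,-b,\ \mathrm i\varrho a^2z_0,\ \mathrm i\varrho|z_1|^2z_1,\ \dots,\ \mathrm i\varrho|z_{11}|^2z_{11}\big).$$

Until it reaches the origin, a closed-loop solution satisfies

$$\dot a=\Big(\ell-\frac{\psi(r)}r\Big)a,\qquad \dot r=r\ell-\psi(r)-\frac{b^2}r. \tag{7}$$

If $a(0)=0$, then $a$ and $\ell$ remain zero, and $T(x_0)\le\gamma_\psi$. Otherwise, $a$ stays nonzero until the origin is reached. Radial terms do not affect ratios, so (6) holds. In particular, $\nu$ and $\Omega$ are constant, and $R$ is nonincreasing.

*Step 2: time outside the band.* Outside the interior of the band, $h-L(a^2-1)^2\le-1$. Hence $\ell\le0$ there, $|a|$ decreases strictly, and $\dot r\le-\psi(r)$. It follows that the solution is bounded and that it lies in the band during a single time interval. If this interval is empty, then $T(x_0)\le\gamma_\psi$.

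Otherwise, let its endpoints be $t_1\le t_2\le\infty$. If $t_2$ is finite, then $a(t_2)^2=1/2$, so $r(t_2)\le r(t_1)$. The ranges of $r$ traversed before $t_1$ and after $t_2$ do not overlap. Therefore

$$T(x_0)\le\gamma_\psi+t_2-t_1. \tag{8}$$

*Step 3: a failed test ends the stay in the band.* We claim that $h>-2$ on

$$I=\{t:\ t_1\le t\le t_2-1/\Omega\}.$$

Suppose that $h(t)\le-2$ for some $t\in I$. The solution is in the band on $[t,t+1/L(t)]$. On this interval $|\dot h|\le L(t)$, so $h\le-1$. Also $R\ge e^{-2}R(t)\ge R(t)/8$, so $\ell\le-L(t)$. By (7), $\ln|a|$ falls by at least $1$. This is impossible, since it varies by at most $\frac12\ln3$ in the band.

*Step 4: upper bound.* Normalize $\theta$ so that $y_0=|y_0|e^{\mathrm i\theta}$. Call a time a *tick* if $\theta\in\pi\mathbb Z$. Every closed subinterval of $I$ of length $\pi/\Omega$ contains a tick. If $I$ contains fewer than two ticks, then

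$$t_2-t_1\le(2\pi+1)/\Omega\le\omega_0.$$

Suppose that $I$ contains at least two ticks. At each of them, $\operatorname{Im}y_0=0$ and $h>-2$. Since $(\tau-\nu_1)(\nu_2-\tau)\le(\nu_2-\nu_1)^2$, we obtain

$$\sum_{j=1}^{11}(\operatorname{Im}y_j)^2+D(\nu)^2\le(4U)^{-3},\qquad(\tau-\nu_1)(\nu_2-\tau)>-2. \tag{9}$$

Between consecutive ticks, $y_j$ turns by $\pi\nu_j$. The subtraction formula for the sine then gives

$$\sqrt{\nu_j}\,|\sin\pi\nu_j|\le2(4U)^{-3/2}.$$

Let $m_j\in\mathbb N$ be nearest to $\nu_j$, and put $d_j=|\nu_j-m_j|$. Since $d_j\le\nu_j$ and $2d_j\le|\sin\pi\nu_j|$, we get $d_j\le1/(4U)$. Hence $|D(m)|\le\frac18+\frac14$. As $D(m)$ is an integer, it vanishes, and $(m_1,m_2)\in S$.

The second inequality in (9) now gives $m_1-2<\tau<m_2+2$ at every tick in $I$. Because $\dot\tau=-\tau$, these ticks span a time of at most $\ln\frac{m_2+2}{m_1-2}$. Since $\Omega\ge8m_2$,

$$t_2-t_1\le\ln\frac{m_2+2}{m_1-2}+\frac{2\pi+1}\Omega\le\ln\frac{m_2+2}{m_1-2}+\frac1{m_2}<\omega.$$

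In both cases $t_2$ is finite. By (8), the system is finite-time stable and $T_f\le\omega+\gamma_\psi$.

*Step 5: lower bound.* Take $(m_1,m_2)\in S$ and complete it to a zero $m\in\mathbb N^{11}$ of $D$. Start from

$$a=1,\qquad b=m_2-1,\qquad z_0=Y\ge1,\qquad z_j=\sqrt{m_j}\quad(j\ge1).$$

Since $|\sin m_j\theta|\le m_j|\sin\theta|$, the bracket in $h$ is nonnegative. Thus $h\ge(\tau-m_1)(m_2-\tau)\ge1$ up to the time

$$\bar t=\ln\frac{m_2-1}{m_1+1}.$$

Whenever $a=1$ during this period, $r\ge Y$ and $\ell\ge r^{2M}$. For large $Y$ this exceeds $\psi(r)/r$, so $\dot a>0$. Hence $a\ge1$ on $[0,\bar t]$, and $r(\bar t)\ge Y$.

Along the whole solution, $|a|\le r/Y$ and $|b|\le m_2r/Y$. Fix $\bar r>0$. Since $a$ divides $\ell$, equation (7) gives $\dot r\ge-\psi(r)-\varepsilon_Yr$ for $r\le\bar r$, where $\varepsilon_Y\to0$ as $Y\to\infty$. For large $Y$, therefore,

$$T_f\ge\bar t+\int_0^{\bar r}\frac{dr}{\psi(r)+\varepsilon_Yr}.$$

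Letting $Y\to\infty$ and then $\bar r\to\infty$ yields $T_f\ge\bar t+\gamma_\psi$.

Finally, let $0<s<\omega$. Pairs with $m_1\to\infty$ and $m_2/m_1\to e^s$ eventually belong to $S$, and for them $\bar t\to s$. This proves (5). ∎

**Theorem 2.** *A real number equals $T_f(P)$ for some fixed-time stable system (4) if and only if it is positive and left-computable.*

*Moreover, from a rational $T_0>0$ and a program enumerating $E\subset\mathbb Q$, one can compute a plant of bounded degree on $\mathbb R^{26}$ for which (4) is finite-time stable and*

$$T_f(P)=\sup(E\cup\{T_0\}).$$

*Proof.* Necessity follows from Lemma 3, and sufficiency follows from the second assertion.

The numbers $\gamma_\mu=\int_0^\infty dr/(\phi(r)+\mu r)$ are uniformly computable and tend to zero. Find $\mu\in\mathbb N$ with $\gamma_\mu<T_0/2$. The rationals below $\omega=\sup(E\cup\{T_0\})-\gamma_\mu$ are enumerable, and $\omega>T_0/2$. Apply Theorem 1 to them with $\omega_0=T_0/2$, and subtract $\mu x$ from the resulting plant. ∎

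**Example 1.** Let $K\subset\mathbb N$ be the halting set. The number $\sum_{j\in K}2^{-j}$ is left-computable but not computable. It is the least upper bound of a single system (4) with rational coefficients. Unlike (2), this bound is not given by any expression that can be evaluated to arbitrary accuracy.

**Theorem 3.** *Consider the finite-time stable systems (4) with $n=26$, $\kappa=1$ and the degree bound of Theorem 2.*

*(i) No algorithm returns a finite upper bound on $T_f(P)$ for every fixed-time stable system among them.*

*(ii) For any rational $\varepsilon\in(0,1)$, no algorithm distinguishes $T_f(P)=\varepsilon$ from $T_f(P)=1$.*

*(iii) Within this class, having predefined time $1$ is $\Pi_1$-complete, being fixed-time stable is $\Sigma_2$-complete, and having strong predefined time $1$ is $\Pi_2$-complete.*

*Proof.* We apply Theorem 2 in each case.

For (i), take $T_0=1$. Let $E=\{j\}$ if a given machine halts at step $j$, and $E=\emptyset$ if it never halts. The system is fixed-time stable in either case, and an upper bound on $T_f$ would decide halting. For (ii), take $T_0=\varepsilon$ and list $1$ when the machine halts.

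For (iii), Lemma 3 expresses the three properties with the stated quantifiers. Given an enumerable set $A\subset\mathbb N$, take $T_0=1/2$ and, respectively,

$$E=\{2:j\in A\},\qquad E=A,\qquad E=\{1-\tfrac1{j+1}:j\in A\}.$$

The three properties then say that $A$ is empty, finite and infinite. ∎

**Remark 1.** The systems of Theorem 1 admit no function $V$ as in (3). Under (3), the time spent outside a ball tends to zero as the ball grows, whereas Step 5 gives stays of fixed positive length arbitrarily far away. We next examine what can be computed when (3) holds.

### 3.2. A class of predefined-time stable systems with a computable bound

If $P$ is dissipative, then $V=\|x\|$ satisfies (3) with $T_c=\gamma/\kappa$, so $T_f(P,\kappa)\le\gamma/\kappa$. For the following plants, the accuracy of this estimate depends on a tiling problem.

**Lemma 4.** *There are constants $C,c>0$, an even integer $J>kq$, and a polynomial-time algorithm with the following property. Given integers $N\ge2$ and $G\ge1$ in binary, it returns a plant $P_{N,G}$ on $\mathbb R^{37}$, homogeneous of degree $J+1$, with $x^{\mathsf T}P_{N,G}(x)<0$ for $x\ne0$. For every $\kappa>0$,*

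$$T_f(P_{N,G},\kappa)\ge\int_0^\infty\frac{dr}{\kappa\phi(r)+r^{J+1}/G}\qquad\text{if $N$ is tileable}, \tag{10}$$

$$T_f(P_{N,G},\kappa)\le C(1+\kappa^{-1})\,G^{-c}\qquad\text{otherwise}. \tag{11}$$

*Proof.* Apply Proposition 1 of the Appendix with $\varepsilon=1/(2G^2)$ to obtain $\Theta_1,\dots,\Theta_{18}$ and $g$. Fix an even $J$ larger than $4$, than $kq$, and than the degree bound of that proposition. For $x=(a,z)\in\mathbb R\times\mathbb C^{18}$, put

$$d(x)=a^Jg(z/a)+\|x\|^{J-4}\sum_j(|z_j|^2-a^2)^2+\varepsilon\|x\|^J,$$

$$P_{N,G}(x)=G\Big[\big(0,\ (\mathrm i\,a^J\Theta_j(z/a)\,z_j)_{j=1}^{18}\big)-d(x)\,x\Big].$$

Both are homogeneous polynomial expressions, and $x^{\mathsf T}P_{N,G}(x)=-Gd(x)\|x\|^2$. With $r=\|x\|$,

$$\dot r=-\kappa\phi(r)-G\,d(x)\,r. \tag{12}$$

The ratios $a/r$ and $|z_j|/r$ are constant until the origin is reached. If $a\neq0$, then $y=z/a$ solves (13) in the time $s$ defined by $\dot s=Ga^J$.

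Suppose that $N$ is tileable. Start from $a(0)\,(1,y(0))$, where $y$ is the solution in Proposition 1(a). Then $d\le2\varepsilon r^J=r^J/G^2$ along the trajectory. Integrating (12) and letting $a(0)\to\infty$ gives (10).

Suppose that $N$ is not tileable. We show that every solution crosses any shell $\rho\le r\le e\rho$ within time $C_1/(G\rho^J)$, where $C_1$ depends only on $J$. There are two cases.

- If $\big||z_j|^2-a^2\big|\ge a^2/2$ for some $j$, then the sum in $d$ is nonzero. By compactness of the unit sphere, $d\ge c_1r^J$ on this closed cone, with $c_1>0$. The claim follows from (12).
- Otherwise, all $|y_j|^2$ lie in $[1/2,3/2]$ and $r^2\le28a^2$. By (12), $\frac{d}{ds}\ln r\le-g(y)$. Proposition 1(b) shows that the crossing takes at most $8$ units of $s$. During the crossing, $\dot s\ge28^{-J/2}G\rho^J$.

Sum over $\rho=r_0e^j$, $j\in\mathbb N$, and use $\dot r\le-\kappa\alpha^kr^{kp}$ below $r_0$. This gives

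$$T_f\le\frac{2C_1}{Gr_0^J}+\frac{r_0^{1-kp}}{\kappa\alpha^k(1-kp)}.$$

The choice $r_0=G^{-1/(2J)}$ proves (11). ∎

**Theorem 4.** *(i) There is an algorithm that computes $T_f(P)$ to any requested accuracy for every dissipative plant $P$.*

*(ii) Fix $\varepsilon\in(0,1/2)$. For dissipative plants of dimension $37$ and degree at most $J+1$, distinguishing*

$$T_f(P)\ge(1-\varepsilon)\gamma\quad\text{(yes)}\qquad\text{from}\qquad T_f(P)\le\varepsilon\gamma\quad\text{(no)}$$

*is NEXP-complete.*

*Proof.* Let $t,\eta>0$ be rational. Choose rationals with $0<4r_1<r_2$ such that

$$\int_0^{4r_1}\frac{dr}{\phi(r)}+\int_{r_2}^\infty\frac{dr}{\phi(r)}\le\eta.$$

Let $\Lambda\ge1$ be a Lipschitz constant of the field on the shell $r_1/2\le\|x\|\le2r_2$. In the ball of radius $r_2+r_1$, take a finite dyadic grid that comes within $r_1e^{-\Lambda t}$ of every point of the ball of radius $r_2$.

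From a grid point, integrate (4) with error less than $r_1$. Reject the point as soon as the computed norm is below $2r_1$, and accept it if this has not happened by time $t$.

If some point is accepted, then $T_f>t$. Conversely, suppose that $T_f>t+\eta$. Since $\dot r\le-\phi(r)$, some solution remains in $4r_1\le r\le r_2$ throughout $[0,t]$. By Gronwall's inequality, the solution from a nearby grid point has norm at least $3r_1$ on $[0,t]$, so that point is accepted.

Thus the test establishes either $T_f>t$ or $T_f\le t+\eta$. Running it for $t=\eta,2\eta,\dots$ until all points are rejected locates $T_f$ in an interval of length $2\eta$. This proves (i).

For membership in NEXP, fix $t,\eta$ with $\varepsilon\gamma<t<t+\eta<(1-\varepsilon)\gamma$. The constant $\Lambda$ can be taken proportional to one plus the largest modulus of a coefficient of $P$. It is therefore at most exponential in the size. Guess a grid point, which has $O(\Lambda)$ bits.

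The field extends holomorphically, with bound $O(\Lambda)$, to a neighborhood of the shell that does not depend on $P$. By Cauchy's estimates, a Taylor step of order $m$, whose length is a small constant times $1/\Lambda$, has error $O(2^{-m})$. Errors are amplified by at most $e^{\Lambda t}$. Hence $O(\Lambda)$ steps of order $O(\Lambda)$ suffice. They take time polynomial in $\Lambda$ and the size of $P$, as in the standard analysis of Taylor methods [21].

For hardness, the integral in (10) with $\kappa=1$ tends to $\gamma$ as $G\to\infty$, while the bound in (11) tends to zero. Fix a large $G$, depending on $\varepsilon$. Then $N\mapsto P_{N,G}$ is a polynomial-time reduction from the problem in Lemma 2. ∎

**Remark 2.** The hard instances also satisfy the other standard criterion for fixed-time stability, homogeneity in the bi-limit [3]. Their approximations at zero and at infinity are $-\kappa\alpha^k\|x\|^{kp-1}x$ and $P_{N,G}$. Both have $\|x\|$ as a strict Lyapunov function.

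### 3.3. Settling time bound analysis and comparison

An estimate is usually justified by a formula, or by a certificate such as a Lyapunov function or a solution of matrix inequalities. To cover both, define a *verifier* as a polynomial-time algorithm that reads a dissipative plant $P$, a rational $t$ and a string called the certificate, and accepts only if $T_f(P)\le t$. No restriction is placed on the effort spent in finding the certificate.

**Theorem 5.** *Fix a verifier, a polynomial bound on the certificate length in terms of the size of the plant, a rational $t\in(0,\gamma)$, and $\varepsilon>0$. There is a dissipative plant of dimension $37$ and degree $J+1$ such that $T_f(P)\le\varepsilon$, but no certificate within the length bound is accepted for $T_f(P)\le t$.*

*In particular, let $T_{\max}(P)\ge T_f(P)$ be a rational estimate computable in polynomial time on this class. Then some plant has $T_f(P)\le\varepsilon$ and $T_{\max}(P)>t$, and so*

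$$\sup_P\frac{T_{\max}(P)}{T_f(P)}=\infty.$$

*Proof.* Fix $G$ so that, for $\kappa=1$, the integral in (10) exceeds $t$ and the bound in (11) is at most $\varepsilon$. If the first assertion failed, $P_{N,G}$ would have a short accepted certificate exactly when $N$ is not tileable. Lemma 2 would then give

$$\mathrm{NEXP}\subset\mathrm{coNP}\subset\mathrm{EXP}\subset\mathrm{NEXP}.$$

Since EXP is closed under complementation, this implies $\mathrm{NP}=\mathrm{NEXP}$, which is false.

For the second assertion, use the verifier that ignores the certificate and tests whether $T_{\max}(P)\le t$. ∎

Since $t$ can be arbitrarily close to $\gamma$, every such method misses almost all of the possible improvement over the estimate of [1] on some plant. Under the additional assumption $\mathrm{EXP}\ne\mathrm{NEXP}$, Theorem 4 extends the second assertion to running times polynomial in the size and the *magnitude* of the coefficients.

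## 4. Application to the tuning of predefined-time controllers

Consider $\dot x=P(x)+u$ with $u=-\kappa\phi(\|x\|)x/\|x\|$, and fix a rational deadline $T_c>0$. The objective is to meet the deadline with as little gain as possible, that is, to find

$$\kappa^*(P)=\inf\{\kappa>0:\ T_f(P,\kappa)\le T_c\}.$$

For $P=0$, the answer is $\gamma/T_c$ [1, 5]. This gain remains sufficient for every dissipative plant.

**Theorem 6.** *(i) There is a plant on $\mathbb R^{26}$ for which every gain gives fixed-time stability, exactly one gain makes $T_c$ the strong predefined time, and this gain equals $\kappa^*(P)$ and is not computable.*

*(ii) No algorithm returns a rational gain meeting the deadline for every plant on $\mathbb R^{26}$ that admits one.*

*(iii) Fix $\varepsilon\in(0,1/2)$. For dissipative plants of dimension $37$ and degree $J+1$, it is NEXP-hard to distinguish $\kappa^*(P)\ge(1-\varepsilon)\gamma/T_c$ from $\kappa^*(P)\le\varepsilon\gamma/T_c$.*

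*Proof.* The plants of Theorem 1 satisfy $T_f(P,\kappa)=\omega+\gamma/\kappa$. For $\omega<T_c$, therefore,

$$\kappa^*(P)=\frac\gamma{T_c-\omega},$$

and this is the only gain for which $T_f=T_c$.

For (i), choose a left-computable, noncomputable $\omega\in(0,T_c)$. Since $\gamma$ is computable, $\kappa^*(P)$ is not.

For (ii), take $\omega_0=T_c/2$, and list $T_c\big(1-\frac1{j+2}\big)$ if a given machine halts at step $j$. In either case $\omega<T_c$, so an admissible gain exists. If the machine halts, every admissible gain satisfies $j+2\le\kappa T_c/\gamma$. Such a gain would therefore decide halting.

For (iii), fix $G$ so large that two conditions hold. The integral in (10) exceeds $T_c$ for $\kappa=(1-\varepsilon)\gamma/T_c$, and hence for all smaller gains. The bound in (11) is at most $T_c$ for $\kappa=\varepsilon\gamma/T_c$. Then $N\mapsto P_{N,G}$ is the required reduction. ∎

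## 5. Conclusion

We determined which numbers arise as least upper bounds for the settling time of rational polynomial plants under the standard vector fixed-time controller. In dimension 26 they include noncomputable numbers, so formula (2) has no general extension that can be evaluated. For dissipative plants, the Lyapunov inequality of [1] restores computability. In dimension 37, however, deciding whether its estimate is nearly exact or very conservative is NEXP-complete, and no polynomial-time estimate has bounded conservatism.

The constructions use plants of high degree without disturbances. They do not settle the question for planar systems, for quadratic plants or for single-input integrator chains. The least dimensions in which the two phenomena occur also remain open.

## Appendix A. Auxiliary Results

We first express the tiling problem through eight constraints on two words. Put $Q=N^2+N-1$. The alphabet $\mathcal S$ consists of two copies $(t,1),(t,2)$ of each tile $t$, a separator $\#$, and two padding symbols $\vdash,\dashv$. Give $\vdash$ rank $0$, each $(t,1)$ rank $1$, each $(t,2)$ and $\#$ rank $2$, and $\dashv$ rank $3$.

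For words $u,u'$, constraint $l$ requires $(u_j,u'_{j'})\in R_l$ whenever $\lambda_l(j,j')=0$. The relations $R_l$ do not depend on $N$.

| $l$ | $\lambda_l(j,j')$ | Meaning of $(c,c')\in R_l$ |
|---|---|---|
| 1 | $j'-j$ | $c=c'$ |
| 2 | $j'-j-1$ | $\operatorname{rank}c\le\operatorname{rank}c'$, and if both are tiles, the pair is in $\mathcal H$ |
| 3 | $j'-j-N-1$ | at least one is padding, or both are $\#$, or they are a pair of tiles in $\mathcal V$ |
| 4, 5 | $j-1$, $\ j-N$ | $c=(t_*,1)$ |
| 6 | $j-N-1$ | $c=\#$ |
| 7, 8 | $j-N^2$, $\ j-Q$ | $c=(t_*,2)$ |

**Lemma 5.** *If $N$ is tileable, some $u=u'\in\mathcal S^{\mathbb Z}$ satisfies the constraints for all $j,j'\in\mathbb Z$. Otherwise, any two words indexed by $1,\dots,Q$ violate a constraint.*

*Proof.* Given a tiling, write its rows in positions $1,\dots,Q$, separated by $\#$. Use rank $1$ for the first row and rank $2$ for the others. Pad with $\vdash$ on the left and $\dashv$ on the right. All constraints hold.

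Conversely, suppose that the constraints hold on $1,\dots,Q$. Then $u=u'$. The rank is nondecreasing from $1$ to $2$, so there is no padding, and $u_1,\dots,u_N$ are tiles. By constraints 6 and 3, $u_j=\#$ exactly when $N+1$ divides $j$. The blocks between separators form a valid tiling. ∎

Next, we store words in the orbits of one polynomial flow. Let $\mathbb T\subset\mathbb C$ be the unit circle.

**Lemma 6.** *There are real polynomials $F_1,F_2$ on $\mathbb C^3$, with rational coefficients, and disjoint compact sets $U_c\subset\{1\}\times\mathbb T^2$, $c\in\mathcal S$, with the following property. Let $\Psi_\sigma$ be the flow of*

$$F(Y)=\big(\mathrm iY_0,\ \mathrm iF_1(Y)Y_1,\ \mathrm iF_2(Y)Y_2\big).$$

*For every $u\in\mathcal S^{\mathbb Z}$, there is $Z\in\{1\}\times\mathbb T^2$ such that $\Psi_{2\pi j}Z\in U_{u_j}$ for all $j\in\mathbb Z$.*

*Proof.* Take a diffeomorphism of $\mathbb T^2$, smoothly isotopic to the identity, with a hyperbolic invariant set conjugate to the full shift on $\mathcal S$. A sufficiently high power of a Smale horseshoe built inside a disc has such a set. Make the isotopy stationary near its endpoints. The diffeomorphism is then the period map of a smooth $2\pi$-periodic vector field on $\mathbb T^2$.

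Approximate the two components of this field in $C^1(\mathbb T^3)$ by trigonometric polynomials with rational coefficients. These are restrictions of polynomials $F_1,F_2$. The new period map is $C^1$-close to the old one. By structural stability of hyperbolic sets [20, Section 18.2], it also has a compact invariant set conjugate to the full shift. Let $U_c$ be the part of this set whose zeroth symbol is $c$. ∎

The flow $\Psi$ preserves the three moduli, so it is complete on $\mathbb C^3$. Running it forwards and backwards reads the same word repeatedly and without error. The next result uses this to test the constraints.

**Proposition 1.** *Given $N\ge2$ and a rational $\varepsilon\in(0,1]$ in binary, one can compute in polynomial time real polynomials $\Theta_1,\dots,\Theta_{18}$ and $g\ge0$ on $\mathbb C^{18}$. They have rational coefficients and degrees bounded by an absolute constant, and the system*

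$$\frac{dy_j}{ds}=\mathrm i\,\Theta_j(y)\,y_j,\qquad j=1,\dots,18, \tag{13}$$

*has the following properties.*

*(a) If $N$ is tileable, some solution with all $|y_j|=1$ satisfies $g(y(s))\le\varepsilon$ for all $s\ge0$.*

*(b) Otherwise, every solution with all $|y_j|^2\in[1/2,3/2]$ satisfies $\int_{s_0}^{s_0+8}g(y(s))\,ds\ge1$ for all $s_0$.*

*Proof.* *Step 1: test polynomials.* Let

$$\mathcal K=\{Y\in\mathbb C^3:\ 1/2\le|Y_j|^2\le3/2\text{ for all }j\},$$

and take $\arg Y_0\in(-\pi,\pi]$. Let $V_c$ consist of the points of $\mathcal K$ with $\arg Y_0=0$ that are at least as close to $U_c$ as to every other $U_{c'}$. These compact sets cover $\mathcal K\cap\{\arg Y_0=0\}$, and $V_c\cap U_{c'}=\emptyset$ for $c\ne c'$.

For $l=1,\dots,8$, let $\mathcal B_l$ be the union of the sets $V_c\times V_{c'}$ with $(c,c')\notin R_l$. Let $\mathcal C_l\subset\mathcal K^2$ consist of the following pairs:

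- all $(Y,Y')$ with $|\arg Y_0|\ge1$ or $|\arg Y_0'|\ge1$;
- all $(\Psi_\sigma Z,\Psi_{\sigma'}Z')$ with $|\sigma|,|\sigma'|\le1$, $(Z,Z')\in U_c\times U_{c'}$ and $(c,c')\in R_l$.

The sets $\mathcal B_l$ and $\mathcal C_l$ are compact and disjoint. By the theorems of Urysohn and Weierstrass, there is a rational polynomial $v_l$ with $|v_l|\le3$ on $\mathcal K^2$, $v_l\ge2$ on $\mathcal B_l$, and $v_l\le0$ on $\mathcal C_l$. Similarly, choose $v_0$ with $|v_0|\le3$ on $\mathcal K$, $v_0\ge2$ where $|\arg Y_0|\ge1/4$, and $v_0\le0$ where $|\arg Y_0|\le1/8$. These polynomials are fixed, independently of $N$.

Obtain $\hat\lambda_l$ from $\lambda_l$ by multiplying its constant term by $2\pi$ and replacing the result with a multiple of $1/2$ at distance at most $1/2$. Define

$$h_l=v_l(Y,Y')-\hat\lambda_l(\sigma,\sigma')^2\quad(1\le l\le8),$$

$$h_9=v_0(Y)-(16\sigma)^2,\qquad h_{10}=v_0(Y')-(16\sigma')^2.$$

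For $Z,Z'\in\mathcal K$, let $H_l(\sigma,\sigma')$ be the value of $h_l$ at $Y=\Psi_\sigma Z$ and $Y'=\Psi_{\sigma'}Z'$.

*Step 2: if $N$ is tileable, some $Z=Z'\in\mathbb T^3$ gives $H_l\le0$ on $\mathbb R^2$ for every $l$.* Choose $u$ by Lemma 5 and $Z$ by Lemma 6. Suppose that $v_l>0$ at $(\Psi_\sigma Z,\Psi_{\sigma'}Z)$ for some $1\le l\le8$. This pair is outside $\mathcal C_l$. Hence

$$|\sigma-2\pi j|<1,\qquad|\sigma'-2\pi j'|<1$$

for integers $j,j'$ with $(u_j,u_{j'})\notin R_l$. It follows that $\lambda_l(j,j')\ne0$. Thus $|\hat\lambda_l(\sigma,\sigma')|\ge2\pi-5/2>2$, and $H_l<0$.

For $l=9$, either $|\sigma|\le1/8$ and $v_0\le0$, or $(16\sigma)^2>4$. The case $l=10$ is the same.

*Step 3: if $N$ is not tileable, then for all $Z,Z'\in\mathcal K$ some $H_l$ is at least $1$ at a point of $[-7Q,7Q]^2$.* If $|\arg Z_0|\ge1/4$, then $H_9(0,0)\ge2$, and likewise for $Z'$ and $H_{10}$.

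Otherwise, put $\sigma_j=2\pi j-\arg Z_0$ for $1\le j\le Q$, and choose $u_j$ with $\Psi_{\sigma_j}Z\in V_{u_j}$. Define $\sigma'_j$ and $u'_j$ from $Z'$ in the same way. By Lemma 5, some constraint $l$ fails at some $(j,j')$. At $(\sigma_j,\sigma'_{j'})$, we have $v_l\ge2$ and $|\hat\lambda_l|\le\frac14+\frac14+\frac12$. Hence $H_l\ge1$ there.

*Step 4: the flow.* Write $y=(\xi,\xi',Y,Y',w_1,\dots,w_{10})\in\mathbb C^{18}$, and put

$$\sigma=10Q\operatorname{Re}\xi,\qquad\sigma'=10Q\operatorname{Re}\xi'.$$

For fixed $Z,Z'\in\mathcal K$ and $|\xi|^2,|\xi'|^2\in[1/2,3/2]$, regard $H_l$ as a function of the angles $(\arg\xi,\arg\xi')$. The field $F$ and the derivatives of the $v_l$ are bounded on the relevant compact sets, and $\sigma,\sigma',\hat\lambda_l=O(Q)$. Hence there is an absolute integer $C_2\ge1$ such that $M=C_2Q^2$ bounds both $|H_l|$ and its Lipschitz constant in the maximum norm of the angles.

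Put $B=\varepsilon/(10M)$ and $A=(64M^2)^2/B$. Define

$$\frac{d\xi}{ds}=\mathrm i\xi,\qquad\frac{dY}{ds}=-10Q(\operatorname{Im}\xi)F(Y),$$

$$\frac{d\xi'}{ds}=8M\mathrm i\xi',\qquad\frac{dY'}{ds}=-80MQ(\operatorname{Im}\xi')F(Y'),$$

$$\frac{dw_l}{ds}=\mathrm i\big[A(\operatorname{Im}w_l)^2+Bh_l\big]w_l,\qquad g=A\sum_{l=1}^{10}(\operatorname{Im}w_l)^2.$$

This system has the form (13) and bounded degree, and its coefficients are computable in polynomial time. The phase equation of $w_l$ is of the Prüfer type used in Sturm's oscillation theory.

Since $dY/ds=(d\sigma/ds)F(Y)$, every solution satisfies $Y(s)=\Psi_{\sigma(s)}Z$, where $Z=\Psi_{-\sigma(0)}Y(0)$. The same holds for $Y'$. Consequently, $h_l=H_l(\sigma(s),\sigma'(s))$ along the solution.

*Step 5: proof of (a).* Start with $\xi=\xi'=\mathrm i$, with $Y=Y'=Z$ from Step 2, and with all $w_l=1$. The phase $\vartheta$ of $w_l$ satisfies

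$$\frac{d\vartheta}{ds}=A\sin^2\vartheta+Bh_l,\qquad-M\le h_l\le0.$$

Let $\vartheta_0\in(0,\pi/2)$ solve $A\sin^2\vartheta_0=BM$. The interval $[-\vartheta_0,0]$ is forward invariant. Hence $g\le10BM=\varepsilon$.

*Step 6: proof of (b).* Since $10/\sqrt2>7$, the point found in Step 3 corresponds to some pair of angles. For the corresponding $l$, we have $h_l\ge1/2$ on a square of angles with side $1/M$.

In any time interval of length $8$, the angle of $\xi$ crosses its side of the square completely. During that crossing, the angle of $\xi'$ advances by $8$, so it also crosses its side completely. Thus $h_l\ge1/2$ on a subinterval of length $\delta=1/(8M^2)$.

On this subinterval, $d\vartheta/ds\ge\frac12(A\sin^2\vartheta+B)$. Moreover,

$$\int_0^\pi\frac{2\,d\vartheta}{A\sin^2\vartheta+B}=\frac{2\pi}{\sqrt{B(A+B)}}\le\frac{2\pi}{64M^2}\le\delta.$$

Therefore $\vartheta$ advances by at least $\pi$. Integrating its equation over the subinterval gives

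$$\int g\,ds\ge\int A(\operatorname{Im}w_l)^2\,ds\ge\pi-BM\delta\ge1.\qquad∎$$
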